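# A short proof of the likelihood ratio limit for mixtures of experts, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Olteanu and Rynkiewicz stated that the likelihood ratio test statistic (LRTS) of an overfitted mixture of experts converges to the supremum of the squared positive part of a continuous Gaussian process. As printed, the statement is false: its assumptions allow the LRTS to diverge, even with smooth gates bounded away from zero. We give a short proof of a corrected statement, with the exact index set. We assume a compact set of expert parameters, three dominated derivatives, linear independence with covariate-dependent coefficients, and two conditions on the gates. The gate conditions hold for constant gates, and for logistic gates with bounded covariates and parameters in a box. The proof rests on an exact Taylor identity, a compactness argument and the concavity of the logarithm.

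**Keywords:** mixture of experts, likelihood ratio test, loss of identifiability.

## 1 Introduction

A mixture of experts (Jacobs et al. [12]) is a conditional density

$$g(y\mid x)=\sum_{j=1}^p\pi_j(x)\,g_{\theta_j}(y\mid x)$$

whose weights, called gates, vary with the covariate. The logistic gates $\pi_j(x)\propto\exp(\nu_j^Tx)$ are the standard example. When $p$ exceeds the true number of experts, many parameters describe the true density, and Wilks' theorem does not apply.

For constant gates, the limit of the LRTS was studied by Dacunha-Castelle and Gassiat [4], Gassiat [7], and Liu and Shao [14]. Gassiat and van Handel [8] proved, for location mixtures, the inequality that controls the normalized Taylor remainders. Le, Pham, Rinaldo and Ho [13] recently gave the exact tangent set and the limit of the maximum likelihood estimator. Their route passes through consistency, a local Donsker property and a truncated likelihood inequality. Zhang and Volgushev [20] give a streamlined general theorem for star-shaped models, a class that excludes finite mixtures in general.

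The extension to variable gates is Theorem 2 of Olteanu and Rynkiewicz [17]. It cannot be proved verbatim, because it is false (Section 2.2). We prove its limit law under the amended assumptions of Section 3, and we determine which functions of the announced form belong to the index set.

Two observations make the proof short.

1. In polar coordinates around the nearest true expert, the normalized Taylor remainder is a Lipschitz family on a compact set. Every score is therefore *exactly* a finite sum of simple products. There is no reparameterization, no division into near and far densities, and no error term in the entropy bound.
2. The log-likelihood is concave along rays from the true density. This replaces both the consistency proof and the likelihood inequality.

The ingredients have precedents. Divided Taylor remainders are used by Chen and Chen [1], nearest-component grouping by Manole and Ho [16], and the normalization argument of Proposition 4 goes back to Chen [2]. Localization by concavity is classical (Hjort and Pollard [10]).

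Section 2 gives the likelihood argument and the counterexamples. Section 3 states the main theorem, which is proved in Appendix A using only the two basic bracketing theorems as outside results. Appendix B, which that proof does not use, verifies the assumptions for analytic gates.

## 2 The model and simple examples

Let $(X_k,Y_k)$ be i.i.d. with law $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. The experts $g_\theta(y\mid x)$ are indexed by $\Theta\subset\mathbb R^d$. The gates form a family $\Pi$ of measurable maps from the covariate space to the simplex of $\mathbb R^p$. Models with fewer experts are included by adding zero gates. Put

$$\mathcal G=\Big\{\sum_{j=1}^p\pi_jg_{\theta_j}:\ \pi\in\Pi,\ \theta_1,\dots,\theta_p\in\Theta\Big\}.$$

The true conditional density $g^0=\sum_{i=1}^{p_0}\pi_i^0g_{\theta_i^0}$ is positive and belongs to $\mathcal G$. The $\theta_i^0$ are distinct, and no $\pi_i^0$ is almost surely zero. The LRTS is $2\lambda_n$, where

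$$\lambda_n=\sup_{g\in\mathcal G}\ell_n(g),\qquad \ell_n(g)=\sum_{k=1}^n\log\frac{g(Y_k\mid X_k)}{g^0(Y_k\mid X_k)}.$$

We use outer probability where necessary, and we may discard a fixed null set of observations. The constant $C$ may change from line to line.

### 2.1 Approximation of the LRTS

For $g\ne g^0$, put

$$r_g=\|g/g^0-1\|,\qquad s_g=\frac{g/g^0-1}{r_g}.$$

These scores are centered and have norm one. Let $\mathcal S$ be the set of all of them, and let $\mathcal S_\eta=\{s_g:r_g\le\eta\}$. The set of *limit scores* is $\mathbb F=\bigcap_{\eta>0}\overline{\mathcal S_\eta}$, with closures in $L^2(\mu)$. Write $\mathbb G_ns=n^{-1/2}\sum_{k\le n}s(X_k,Y_k)$ and $a_+=\max(a,0)$.

A class has a *finite bracketing integral* if $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty$, where $N_{[\,]}(\varepsilon)$ is the number of pointwise brackets of size $\varepsilon$ needed to cover it. We use two standard facts [18, Theorems 19.4 and 19.5, Lemma 18.15].

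- A class with finite $L^1$ bracketing numbers obeys the uniform law of large numbers.
- On a centered class with finite $L^2$ bracketing integral, $\mathbb G_n$ converges in law, for the supremum norm, to a Gaussian process with uniformly $L^2$-continuous paths.

The following is a version of the general theorems of [7, 14].

**Theorem 1.** *Suppose that $0<r_g<\infty$ for all $g\in\mathcal G\setminus\{g^0\}$, and that:*

**(B-1)** *$\mathcal S$ has a finite bracketing integral in $L^2(\mu)$;*

**(B-2)** *for all $S\in\mathbb F$ and $u>0$, there are $g_n\in\mathcal G$ with $\sqrt n\,(g_n/g^0-1)\to uS$ in $L^2(\mu)$.*

*Then $\mathbb F$ is compact and carries a centered Gaussian process $W$, with continuous paths and covariance $E(W_{S_1}W_{S_2})=\int S_1S_2\,d\mu$, such that*

$$2\lambda_n\ \xrightarrow{\ \mathcal L\ }\ \sup_{S\in\mathbb F}(W_S)_+^2.\tag{1}$$

**Proof.** By (B-1), $\mathcal S$ is totally bounded and has an envelope $H\in L^2(\mu)$. Hence $\mathbb F$ is compact, and the limit $W$ of $\mathbb G_n$ extends continuously to $\overline{\mathcal S}$. The squares $s^2$ have finite $L^1$ bracketing numbers, and $\max_{k\le n}H(X_k,Y_k)=o_P(\sqrt n)$. Expanding the logarithm gives, for each fixed $U$,

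$$L_n(s,u):=\sum_{k=1}^n\log\Big(1+\frac{u\,s(X_k,Y_k)}{\sqrt n}\Big)=u\,\mathbb G_ns-\frac{u^2}2+o_P(1),\tag{2}$$

uniformly in $s\in\mathcal S$ and $0\le u\le U$. Note that $\ell_n(g)=L_n(s_g,\sqrt n\,r_g)$.

*Upper bound.* We have $\sup_s|\mathbb G_ns|=O_P(1)$. So, by choosing $U$ large, we can make the probability of $\{\sup_sL_n(s,U)<0\}$ as close to one as we wish for all large $n$. The function $L_n(s,\cdot)$ is concave and vanishes at $0$. On this event it therefore stays negative beyond $U$, and only densities with $r_g\le U/\sqrt n$ matter. Maximizing (2) over $u$ gives, for every $\eta>0$,

$$2\lambda_n\le\sup_{s\in\mathcal S_\eta}(\mathbb G_ns)_+^2+o_P(1).$$

The right side converges in law to the supremum of $W_+^2$ on $\overline{\mathcal S_\eta}$. As $\eta\downarrow0$, these compact sets decrease to $\mathbb F$, so this supremum decreases to the one in (1).

*Lower bound.* For $g_n$ as in (B-2), we have $\sqrt n\,r_{g_n}\to u$ and $\|s_{g_n}-S\|\to0$. By (2) and Chebyshev's inequality,

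$$2\ell_n(g_n)=2u\,\mathbb G_nS-u^2+o_P(1).$$

Also $\lambda_n\ge0$. Thus, for any finite set of pairs $(u,S)$, the LRTS dominates a variable converging in law to $\max_{(u,S)}(2uW_S-u^2)_+$. Let the finite sets increase to a dense subset of $(0,\infty)\times\mathbb F$. These maxima increase to the supremum in (1). ∎

### 2.2 Simple mixtures of experts

Put $l_\theta=g_\theta/g^0$, and let $l_i,l_i',l_i''$ be its value, gradient and Hessian at $\theta_i^0$. The assumptions of [17] are the following.

- (H-1) $\mathcal G$ is Glivenko–Cantelli, and the true parameters are interior points.
- (H-2) $r_g$ is finite near $g^0$.
- (H-3) The first three derivatives of $l_\theta$ are dominated by some $h\in L^2(\mu)$.
- (H-4) The $l_\theta$ at distinct points, the $l_i'$ and the $l_i''$ are linearly independent in $L^2(\mu)$.

We use Hartigan's divergence argument [9]. Suppose that, for an infinite orthonormal sequence $(S_k)$, the model contains paths $g/g^0=1+tS_k+O(t^2h)$ as $t\downarrow0$. Taking $t=n^{-1/2}$ gives $\lambda_n\ge\max_{k\le K}\mathbb G_nS_k-\frac12+o_P(1)$ for every $K$. Hence $\lambda_n\to\infty$ in probability.

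Let $(e_k)_{k\ge1}$ be the nonconstant orthonormal cosines on $[0,1]$. Take smooth bump functions $\chi_k$ with disjoint supports in $(0,1)$, and points $\nu_k$ with $\chi_k(\nu_k)=1$. As in [8, Remark 2.5], we place the orthogonal directions at rapidly shrinking scales:

$$c(\nu,x)=\sum_k\varepsilon_k\chi_k(\nu)e_k(x).$$

Here $\varepsilon_k>0$ decreases so fast that $c$ is smooth, has bounded derivatives, and satisfies $|c|\le1/4$.

**Example 1: the printed theorem fails.** Let $X$ be uniform on $[0,1]$, let $g_\theta$ be the $N(\theta,1)$ density for $\theta\in[-1,1]$, and let $g^0=g_0$. Take $p=2$ and

$$\pi_1(x)=1-\pi_2(x)=\tfrac12+c(\nu,x),\qquad\nu\in\mathbb R.$$

The densities and their logarithms are Lipschitz in the parameters with an integrable constant, and $\nu\in[0,1]$ already gives every gate. So (H-1) holds. Since $l_\theta=e^{\theta y-\theta^2/2}$, so do (H-2)–(H-4).

Choose $\nu=\nu_k$ and $\theta_{1,2}=t\,(a\pm b/(2\varepsilon_k))$. Then

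$$g/g^0=1+t\,(a+b\,e_k(x))\,y+O(t^2h).$$

With $a=0$ and $b=1$, the scores are orthonormal, so the LRTS diverges.

With $a=1$, we obtain the limit scores $(1+be_k(x))y/\sqrt{1+b^2}$. They also belong to the index set printed in [17], and they lie within $|b|$ of the score $y$. For each $b\ne0$, a Gaussian process with the required covariance is almost surely unbounded on them. So it cannot have continuous paths.

**Example 2: independence over the constants is insufficient.** Let $X$ be uniform on $\{0,1\}$. For $y\in[0,1]$ and $\theta\in[-1,1]$, set

$$g_\theta(y\mid0)\propto e^{\theta y},\qquad g_\theta(y\mid1)=1+c(\theta,y).$$

Take $g^0=g_0$ and $p=2$, and allow all gates. Then (H-3) holds, and so does (H-4), as one sees at $x=0$. But $\theta_1=0$, $\theta_2=\nu_k$ and $\pi_2(x)=\sqrt2\,tx/\varepsilon_k$ give $g/g^0=1+t\sqrt2\,x\,e_k(y)$. The LRTS again diverges.

**Example 3: a direction may be missing at some scales.** Let $X$ be uniform on $\{0,1\}$. Take the experts of Example 1, with $p=p_0=2$ and true gates $1/2$. With unrestricted gates this is, up to relabelling, a regular model with four parameters.

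Now restrict $(\pi_1(0),\pi_1(1))$ to a logarithmic spiral winding into $(\frac12,\frac12)$, center included. The set $\mathbb F$ is still the unit sphere of the four-dimensional score space, so (1) predicts $\chi^2_4$. By the usual quadratic expansion, the restricted LRTS is, up to $o_P(1)$, the unrestricted one minus the squared distance from an asymptotically normal vector to the local parameter set. Magnifying a logarithmic spiral only rotates it. In the gate coordinates, that set therefore lies in two rotated spirals, one for each labelling. The distance does not tend to zero in probability, and (1) fails.

## 3 General case

### Assumptions for the convergence of the LRTS

**(A-1)** The set $\Theta$ is compact and contains the $\theta_i^0$ in its interior. On a neighborhood of $\Theta$, the map $\theta\mapsto l_\theta$ is three times differentiable, and its partial derivatives of orders $0$ to $3$ are bounded by some $h\in L^2(\mu)$.

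Since $\sum_i\pi_i^0l_i=1$, we have $h\ge1$. Put $\|a\|_h=\|ah\|$. A *gate combination* is a function $\sum_jc_j\pi_j+\sum_ic_i'\pi_i^0$, with real coefficients and a single $\pi\in\Pi$. Let $\mathcal A$ be the set of gate combinations $a$ with $\|a\|\le1$.

**(A-2)** Take at most $p$ distinct points $\theta\in\Theta$ other than the true values. Consider a linear combination of these $l_\theta$, the $l_i$, the entries of the $l_i'$, and the entries of the $l_i''$ on or above the diagonal. Suppose that its coefficients are $\|\cdot\|_h$-limits of gate combinations. If it vanishes almost surely, then so does each coefficient.

**(A-3)** The set $\mathcal A$ has a finite bracketing integral for $\|\cdot\|_h$.

The last assumption refers to the coefficients of the limit scores. A *configuration* consists of:

- a partition $J_0,\dots,J_{p_0}$ of $\{1,\dots,p\}$, in which only $J_0$ may be empty;
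- for $1\le i\le p_0$, functions $\zeta_i(x)\in\mathbb R$ and $\beta_i(x)\in\mathbb R^d$;
- for $j\notin J_0$, a function $\gamma_j(x)\in\mathbb R^d$;
- for $j\in J_0$, a function $\xi_j(x)\in\mathbb R$ and a point $\theta_j\in\Theta\setminus\{\theta_1^0,\dots,\theta_{p_0}^0\}$.

It defines the function

$$D=\sum_{i=1}^{p_0}\Big(\zeta_il_i+\beta_i^Tl_i'+\sum_{j\in J_i}\gamma_j^Tl_i''\gamma_j\Big)+\sum_{j\in J_0}\xi_jl_{\theta_j}.\tag{3}$$

The configuration is *attained along* a positive sequence $r_n\to0$ if there are parameters $(\pi^n,\theta^n)\in\Pi\times\Theta^p$ with the following properties. For $j\in J_0$, $\theta_j^n\to\theta_j$. For $j\in J_i$ with $i\ge1$, $u_j^n:=\theta_j^n-\theta_i^0\to0$. Finally, entrywise for $\|\cdot\|_h$,

$$\begin{aligned}
&\frac{\sum_{j\in J_i}\pi_j^n-\pi_i^0}{r_n}\to\zeta_i,
&&\frac{\sum_{j\in J_i}\pi_j^nu_j^n}{r_n}\to\beta_i,\\
&\frac{\pi_j^nu_j^n(u_j^n)^T}{2r_n}\to\gamma_j\gamma_j^T\quad(j\notin J_0),\qquad
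&&\frac{\pi_j^n}{r_n}\to\xi_j\quad(j\in J_0).
\end{aligned}\tag{4}$$

These limits do not involve the functions $l_\theta$.

**(A-4)** A configuration attained along one sequence $r_n\to0$ is attained along every such sequence.

Assumption (A-1) is (H-3), with compactness made explicit. The bound on $l_\theta$ itself only requires enlarging $h$. Assumption (A-2) extends (H-4) to coefficients depending on $x$, which is how it is used in [17, proof of Proposition 4]; it excludes Example 2. Assumptions (A-3) and (A-4) are additions, and they exclude Examples 1 and 3. The latter is a form of Chernoff regularity [3].

The index set printed in [17] leaves the coefficient functions essentially free, and it must be restricted. For instance, it contains $1=\sum_i\pi_i^0l_i$, which is not centered. We use the set $\mathbb F$ of limit scores, as the appendix of [17] does.

Call a configuration *admissible* if, for almost every $x$, we have $\xi_j(x)\ge0$ and $\sum_i\zeta_i(x)+\sum_{j\in J_0}\xi_j(x)=0$, and there are $q_j(x)\ge0$ with

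$$\sum_{j\in J_i}q_j(x)=1,\qquad\sum_{j\in J_i}\sqrt{q_j(x)}\,\gamma_j(x)=0\qquad(1\le i\le p_0).\tag{5}$$

Condition (5) is the constraint on the second-order term in [17]. The case $\delta=0$ there corresponds to $\gamma=0$.

**Theorem 2.** *Assume (A-1)–(A-4). There is a centered Gaussian process $(W_S)_{S\in\mathbb F}$, with continuous paths and covariance $\int S_1S_2\,d\mu$, such that*

$$2\lambda_n\ \xrightarrow{\ \mathcal L\ }\ \sup_{S\in\mathbb F}(W_S)_+^2<\infty.$$

*Moreover:*

*(i) $\mathbb F$ consists exactly of the functions $D/\|D\|$, where $D\ne0$ comes from an attained admissible configuration.*

*(ii) Suppose that the true gates are constant and $\Pi$ consists of all constant gates. Then (A-3) and (A-4) are automatic, (A-2) is ordinary linear independence, and the configurations in (i) are all the admissible ones with constant coefficients.*

Part (ii) recovers the known description for ordinary mixtures; see [14] and [13, Proposition 3.1].

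The gate conditions can be verified for a large class of models. Call a family of real functions $(f_\phi)_{\phi\in K}$ *analytic with bound $\omega$* if $K$ is a compact convex polytope with nonempty interior, and $\phi\mapsto f_\phi(x,y)$ extends holomorphically to a fixed complex neighborhood of $K$, where its modulus is at most $\omega(x,y)$.

**Proposition 3.** *(i) Assume (A-1). If $\Pi$ is a finite union of analytic families with a bound $\omega$ such that $\|\omega\|_h<\infty$, then (A-3) and (A-4) hold.*

*(ii) If the ratios $g/g^0$, $g\in\mathcal G$, form a finite union of analytic families with a bound in $L^2(\mu)$, then the conclusion of Theorem 1 holds, without (A-1)–(A-4).*

Part (i) covers logistic gates with bounded covariates and parameters in a box. Indeed, if $|\mathrm{Im}\,\nu_j^Tx|\le1$ for all $j$, then taking the real part of the denominator gives $|\pi_j(x)|\le1/\cos1$.

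With these gates and a box $\Theta$, part (ii) covers Gaussian regression experts with known variance, and Poisson and binomial experts with canonical links, even when (A-2) fails. In these models $|l_\theta|\le Ce^{C|y|}$ for bounded complex $\theta$, and $Y$ has all exponential moments.

## 4 Conclusion

**Summary of the findings.** A lower bound on the gates does not by itself make the LRTS tight, even in a smooth model satisfying (H-1)–(H-4). Under (A-1)–(A-4), the limit law announced in [17] holds, and its index set consists of those functions of the announced form that the gates can attain.

**Scope.** Theorem 2 corrects the printed statement, both in its assumptions and in its index set. We do not claim that our assumptions are necessary, and we have not verified the gate conditions for logistic gates with unbounded covariates.

## Appendix A: Proof of Theorem 2

We check (B-1), identify $\mathbb F$, and check (B-2).

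### An exact expansion

Write each $\theta\in\Theta$ as $\theta_i^0+tv$, where $\theta_i^0$ is a nearest true value, $t\ge0$ and $|v|=1$. All such triples $\tau=(i,t,v)$ form a compact set $\mathcal T$. Define

$$R_\tau=\frac{l_\theta-l_i-t\,v^Tl_i'}{t^2}\quad(t>0),\qquad R_\tau=\tfrac12v^Tl_i''v\quad(t=0).$$

For small $t\ge0$, Taylor's formula gives $R_\tau=\int_0^1(1-u)\,v^Tl''_{\theta_i^0+utv}\,v\,du$. Apply (A-1) to this formula near $t=0$, and to the quotient elsewhere. We obtain $|R_\tau|\le Ch$ and, locally on $\mathcal T$,

$$|R_\tau-R_{\tau'}|\le Ch\,|\tau-\tau'|.$$

Let $g=\sum_j\pi_jg_{\theta_j}$, and choose a triple $\tau_j=(i_j,t_j,v_j)$ for each $\theta_j$. Then

$$\frac g{g^0}-1=\sum_{i=1}^{p_0}\big(a_il_i+b_i^Tl_i'\big)+\sum_{j=1}^pw_jR_{\tau_j},\tag{6}$$

where

$$a_i=\sum_{j:\,i_j=i}\pi_j-\pi_i^0,\qquad b_i=\sum_{j:\,i_j=i}\pi_jt_jv_j,\qquad w_j=\pi_jt_j^2\ge0.$$

The $m=p_0(d+1)+p$ scalar coefficients are gate combinations. Let $N$ be the sum of their $L^2(\mu)$ norms.

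**Proposition 4.** *Under (A-1)–(A-3), $N\le Cr_g$ for all parameter values.*

**Proof.** Otherwise $r_g/N\to0$ along some sequence. Divide (6) by $N$. The coefficients then lie in $\mathcal A$, which is totally bounded for $\|\cdot\|_h$. Along a subsequence they converge in that norm, and the $\tau_j$ converge in $\mathcal T$. Denote the limits by the same letters. The norms of the limiting coefficients sum to one, the $w_j$ are nonnegative, and the right side of (6) is zero.

Substituting the definition of $R_\tau$ gives a relation to which (A-2) applies.

- If $t_j>0$, then $\theta_j$ is not a true value, since $t_j$ is its distance to the nearest one. The coefficient of $l_{\theta_j}$ is a sum of nonnegative terms, one of which is $w_j/t_j^2$. So $w_j=0$.
- The matrix multiplying $l_i''$ is $\frac12\sum w_jv_jv_j^T$, summed over the $j$ with $i_j=i$ and $t_j=0$. Its trace vanishes, so these $w_j$ vanish too.

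What remains of the relation gives $a_i=0$ and $b_i=0$. This contradicts the normalization. ∎

By (A-3), $\mathcal A$ has a finite envelope. If $r_g=0$, all multiples of the coefficients in (6) lie in $\mathcal A$, so these coefficients vanish and $g=g^0$. Also, $r_g<\infty$ by (A-1).

By Proposition 4, every score is a sum of $m$ products $ae$, where $a\in C\mathcal A$ and $e$ is an $l_i$, an entry of an $l_i'$, or an $R_\tau$. A grid on $\mathcal T$ gives $O(\varepsilon^{-d-1})$ functions $\tilde e$ such that each $e$ satisfies $|e-\tilde e|\le\varepsilon h$ for one of them. If $a^-\le a\le a^+$ and $\|a^+-a^-\|_h\le\varepsilon$, then

$$|ae-a^-\tilde e|\le C(a^+-a^-)h+\varepsilon|a^-|h,$$

and the right side has norm $O(\varepsilon)$. Hence

$$N_{[\,]}(C\varepsilon,\mathcal S,\|\cdot\|)\le\Big(C\varepsilon^{-d-1}N_{[\,]}(\varepsilon,\mathcal A,\|\cdot\|_h)\Big)^m.$$

This proves (B-1).

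### Asymptotic index set

Suppose that a configuration is attained along $(r_n)$, and let $g_n$ be the corresponding densities. Expand $l_{\theta_j^n}$ to second order for $j\notin J_0$. The total remainder is at most $Ch\sum_{j\notin J_0}\pi_j^n|u_j^n|^3$, whose norm is $o(r_n)$ by (4). Therefore

$$\frac{g_n/g^0-1}{r_n}\to D\quad\text{in }L^2(\mu).\tag{7}$$

In particular, $D/\|D\|\in\mathbb F$ if $D\ne0$.

Conversely, let $s_{g_n}\to S$ with $r_n=r_{g_n}\to0$. By Proposition 4, along a subsequence the coefficients of (6), divided by $r_n$, converge for $\|\cdot\|_h$. We may assume that the $\tau_j$ converge too. Put $j$ in $J_0$ if $\lim t_j>0$, and in $J_{i_j}$ otherwise.

For $j\in J_0$, the function $\pi_j/r_n=(w_j/r_n)/t_j^2$ converges. Removing the contributions of these $j$ from $a_i/r_n$ and $b_i/r_n$ gives the first two limits in (4). The third follows from $\pi_ju_ju_j^T=w_jv_jv_j^T$. No $J_i$ with $i\ge1$ is empty, since $\pi_i^0/r_n$ cannot converge. So a configuration is attained, and $S=D$ by (7).

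By (A-4), this configuration is also attained along $r_n=u/\sqrt n$. Now (7) gives (B-2), and Theorem 1 gives the limit law.

To finish (i), we show that an attained configuration becomes admissible after changing signs of the $\gamma_j(x)$. Such changes affect neither (3) nor (4). The conditions on $\xi$ and $\zeta$ hold because the gates are nonnegative and sum to one.

Write $u_j^n=|u_j^n|v_j^n$ with $|v_j^n|=1$. Pass to a subsequence on which $v_j^n\to v_j$ and (4) holds almost everywhere. We may then take $\gamma_j=|\gamma_j|v_j$. Fix $i$ and a point $x$ of convergence.

If $\gamma_j(x)=0$ for some $j\in J_i$, concentrate $q(x)$ on that index. Otherwise the numbers $c_j^n=\pi_j^n(x)|u_j^n|/r_n$, $j\in J_i$, tend to infinity, while $\sum_{j\in J_i}c_j^nv_j^n\to\beta_i(x)$. Dividing by $\sum_jc_j^n$ shows that $0$ is a convex combination of the $v_j$. Hence $\sum_{j\in J_i}\kappa_j\gamma_j(x)=0$ for some $\kappa_j\ge0$ with $\sum_j\kappa_j^2=1$. Take $q_j(x)=\kappa_j^2$.

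### Constant gates

Here $\mathcal A=[-1,1]$, so (A-3) holds, and attained configurations have constant coefficients. To prove (A-4) and (ii), it remains to attain each admissible constant configuration along every sequence.

For small $r>0$, put $\pi_j=r\xi_j$ for $j\in J_0$, and keep these $\theta_j$ fixed. For $j\in J_i$ with $i\ge1$, put

$$\pi_j=(\pi_i^0+r\zeta_i)\frac{q_j+\sqrt r}{1+|J_i|\sqrt r},\qquad u_j=\sqrt{\frac{2r}{\pi_j}}\,\gamma_j+z_i,$$

where $z_i$ is determined by $\sum_{j\in J_i}\pi_ju_j=r\beta_i$. These weights lie in the simplex. By (5), $\sum_{j\in J_i}\sqrt{\pi_j}\,\gamma_j\to0$, so $z_i=o(\sqrt r)$. Thus $u_j=O(r^{1/4})$ and $\sqrt{\pi_j/(2r)}\,u_j\to\gamma_j$. This gives (4) as $r\to0$. ∎

## Appendix B: Proof of Proposition 3

We use two classical facts.

- The ring of convergent power series in finitely many variables is Noetherian [11, Chapter 6].
- A point in the closure of a set defined locally by finitely many analytic equations and inequalities is the origin of a continuous arc that otherwise lies in the set. This is the curve selection lemma [15].

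Ideals of coefficients are a known tool for comparing norms in analytic families [6]. Drton [5] uses the Chernoff regularity of semialgebraic sets for likelihood ratio tests. Watanabe [19] obtains limit laws for analytic models by resolution of singularities.

**Lemma 5.** *Let $(f_\phi)_{\phi\in K}$, $K\subset\mathbb R^k$, be analytic with bound $\omega\in L^2(\mu)$.*

*(a) The multiples of the $f_\phi$ of norm at most one are covered by $\exp O(\log^{k+1}(1/\varepsilon))$ brackets of the form $[f-\varepsilon\omega,f+\varepsilon\omega]$.*

*(b) Suppose that $\phi_n\to\phi_0$, $0<r_n\to0$ and $f_{\phi_n}/r_n\to f$ in $L^2(\mu)$. Then there are $\phi(r)\in K$ with $\phi(r)\to\phi_0$ and $f_{\phi(r)}/r\to f$ as $r\downarrow0$.*

**Proof.** By compactness it suffices to work near one point, say $\phi_0=0$. By Cauchy's estimates, for some $\rho>0$,

$$f_\phi=\sum_\alpha(\phi/\rho)^\alpha F_\alpha,\qquad|F_\alpha|\le2^{-|\alpha|}\omega.$$

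The operator $Mv=\sum_\alpha v_\alpha F_\alpha$ from $\ell^2$ to $L^2(\mu)$ is compact. Let $\psi(\phi)$ be the projection of $((\phi/\rho)^\alpha)_\alpha$ on $E=(\ker M)^\perp$. Then $f_\phi=M\psi(\phi)$. This holds pointwise outside a single null set, because $\ker M$ is separable.

The convergent power series $\langle v,\psi(\cdot)\rangle$, $v\in E$, generate an ideal. Finitely many of them, say $c_j=\langle v_j,\psi(\cdot)\rangle$, already generate it. So each $v\in E$ satisfies, near $0$,

$$\langle v,\psi(\phi)\rangle=\sum_jm_{v,j}(\phi)\,c_j(\phi),\tag{8}$$

with analytic $m_{v,j}$.

It follows that $\|\psi(\phi)\|\le C|c(\phi)|$ near $0$. Otherwise there are $\phi_n'\to0$ with $\|\psi(\phi_n')\|>n|c(\phi_n')|$. The vectors $n\psi(\phi_n')/\|\psi(\phi_n')\|$ are then weakly bounded by (8), which contradicts the uniform boundedness principle.

The range of $M^*$ is dense in $E$. Approximating the $v_j$ from that range gives $|c(\phi)|\le C_\delta\|f_\phi\|+\delta\|\psi(\phi)\|$ for any $\delta>0$. Taking $\delta$ small, we conclude that

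$$\|\psi(\phi)\|\le C\|f_\phi\|\quad\text{near }0.\tag{9}$$

(a) By (9), the functions concerned are of the form $Mv$ with $\|v\|\le C$. Discard the coordinates of degree above $C\log(1/\varepsilon)$. Round the remaining $O(\log^k(1/\varepsilon))$ coordinates to a grid of mesh $2^{-k-1}\varepsilon$. The pointwise error is at most $\varepsilon\omega$, and the count follows.

(b) By (9), we may assume that $c(\phi_n)/r_n\to b_0$. Apply curve selection at $(0,0,b_0)$ to

$$\{(\phi,r,b):\ \phi\in K,\ |\phi|<\rho/2,\ r>0,\ c(\phi)=rb\}.$$

Along the arc, $r$ takes every small positive value. The first point at which it takes a given value defines $\phi(r)$, and we have $\phi(r)\to0$ and $c(\phi(r))/r\to b_0$.

The vectors $\psi(\phi(r))/r$ and $\psi(\phi_n)/r_n$ are bounded, and by (8) they have the same weak limit. Since $M$ is compact, their images have the same strong limit, which is $f$. ∎

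**Proof of Proposition 3.** (i) We may take $\omega\ge1$. Apply Lemma 5(a) to the gate combinations with coefficients in $[-1,1]$, treating those coefficients as additional parameters. Since $\|\omega\|_h<\infty$, this gives (A-3).

For (A-4), pass to a subsequence on which the gates belong to one analytic family and their parameters $\nu_n$ converge. The numerators in (4) are analytic in $(\nu,(u_j)_{j\notin J_0})$. Regard their entries as one function on a finite disjoint union of copies of the sample space, and apply Lemma 5(b). Keep $\theta_j$ fixed for $j\in J_0$. This gives (4) in $L^2(\mu)$ along every sequence $r_n\to0$. By (A-3), bounded sequences of gate combinations are relatively compact for $\|\cdot\|_h$, so the convergence holds in that norm too.

(ii) Apply Lemma 5 to $g/g^0-1$. Part (a) gives (B-1), and shows that $r_g=0$ forces $g=g^0$. Part (b), after extracting a convergent subsequence of parameters, gives (B-2). ∎
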